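# A SHORT PROOF OF THE QUADRATIC CONVERGENCE OF ADAPTIVE REGULARIZED LEAST-SQUARES METHODS UNDER AN ERROR BOUND

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bellavia and Morini proved that two adaptive regularized Gauss-Newton methods, ARQ and ARC, converge Q-quadratically to any zero-residual limit point near which the Jacobian is Lipschitz continuous and the residual is an error bound. Their theorem assumes that the regularization parameters are bounded above and away from zero, and that the models are minimized accurately enough. We give a short, self-contained proof under the same assumptions. One argument covers both methods and both kinds of approximate step. The residual at the trial point is estimated first, acceptance then follows because the models are nonnegative, and convergence follows from a family of nested balls. The proof also permits a looser tolerance for steps computed in a subspace.

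**Keywords:** Nonlinear least-squares, adaptive regularization, error bound, nonisolated solutions, quadratic convergence.

## 1. Introduction.

Let $F:\mathbb R^n\to\mathbb R^m$ be continuously differentiable, with $m$ and $n$ arbitrary. This paper concerns the local behaviour of two methods for the problem

$$\min_{x\in\mathbb R^n} f(x)=\tfrac12\|F(x)\|^2. \tag{1.1}$$

Adaptive Quadratic Regularization (ARQ) adds a quadratic term to the norm of the linearized residual; it was developed in [3] from a model of Nesterov [11]. Adaptive Cubic Regularization (ARC) adds a cubic term to the Gauss-Newton model [5, 9].

Bellavia and Morini [4] showed that both methods converge Q-quadratically to a zero-residual limit point $x^*$, even if $x^*$ is nonisolated and the Jacobian is rank deficient there. They require a Lipschitz Jacobian and an error bound near $x^*$, regularization parameters in a compact subset of $(0,\infty)$, and sufficiently accurate steps. Their theorem comes in four versions [4, Corollaries 4.6, 4.7, 5.3, 5.4], one for each method and each way of computing the step. The proof uses a singular value expansion of the step, four lemmas on the values of the models, a Cauchy sequence argument, and a lemma of Behling and Fischer [2] that supplies the quadratic estimate.

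The underlying theory is that of the Levenberg-Marquardt method. Yamashita and Fukushima [14] obtained quadratic convergence under an error bound by comparing the step with the displacement to a nearest solution. For shifts of the order of $\|F\|$, this comparison gives only order $3/2$. Order two was reached by Fan and Yuan [7] through singular value perturbation, and later for inexact and constrained variants; see [2, 10] and the survey [8].

For ARQ with exact steps and a parameter large enough to make the model an overestimate, the comparison alone suffices, as in the short analysis of the prox-linear method in [6, Theorem 3.4]. See also [15] for recent results on this model under a Polyak-Łojasiewicz inequality. For ARC, the comparison again gives only order $3/2$. Quadratic convergence of cubic regularization under an error bound is proved in [13, 16] for twice continuously differentiable objectives, and $f$ need not be of this class here.

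We prove all four versions of the theorem together, without invoking any of these results. The argument is shorter than that of [4] for four reasons.

- One linear identity controls both the error in the shift and the error in the linear system. This removes the singular values and the separate analysis of subspace steps.
- The error bound gives $\|F(y)\|\le 2\alpha\|J(x)^TF(y)\|$ for any two points $x,y$ near $x^*$. With $x$ the iterate and $y$ the trial point, the quadratic estimate can be read off the normal equations. This replaces the lemma taken from [2].
- Since this estimate is obtained before acceptance is considered, acceptance takes one line. The four lemmas on model values are not needed.
- Nested balls give capture, convergence and the rate at once.

Several ingredients are borrowed. The bound on the exact minimizer in Lemma 4.2 is the comparison of [14], as used in [4, Lemma 4.1]. The case $x=y$ of the inequality above is known, as is the idea of estimating the new residual through the gradient [1, 2, 8]. Our test on the linear system is of the type used in [2, 10]. Nested balls are a form of the classical majorization argument for Newton's method [12]. Our contribution is the shorter route through these ideas.

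The methods and assumptions are stated in §2. An elementary result on sequences is proved in §3, and the convergence theorem in §4. In §5 we check that subspace steps are a special case, and §6 concludes.

**Notations.** Norms are Euclidean, $B_\delta(y)$ is the closed ball of centre $y$ and radius $\delta$, $J$ is the Jacobian of $F$, and $g=J^TF$. A subscript $k$ on a function of $x$ denotes its value at $x_k$. We set $\mathcal S=\{x:F(x)=0\}$ and write $d(x,\mathcal S)$ for the distance to this set. Results of [4] are numbered as in its preprint.

## 2. The ARQ and ARC algorithms.

Given $x_k$ and $\sigma_k>0$, the model $m_k$ of ARQ and of ARC is, respectively,

$$m_k^Q(p)=\|F_k+J_kp\|+\sigma_k\|p\|^2,\qquad m_k^C(p)=\tfrac12\|F_k+J_kp\|^2+\tfrac13\sigma_k\|p\|^3 .$$

Put $a=1$ for ARQ and $a=2$ for ARC, so that $a\,m_k(0)=\|F_k\|^a$.

> **Algorithm 2.1: iteration $k$ of ARQ and ARC**
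>
> The constants $0<\eta_1<\eta_2<1$ and $1<\gamma_1\le\gamma_2$ are fixed.
>
> **Step 1:** Find $p_k$ with $m_k(p_k)\le\min_{t\ge0}m_k(-tg_k)$.
>
> **Step 2:** Form the ratio
> $$\rho_k=\frac{\|F_k\|^a-\|F(x_k+p_k)\|^a}{\|F_k\|^a-a\,m_k(p_k)}.$$
>
> **Step 3:** Take $x_{k+1}=x_k+p_k$ if $\rho_k\ge\eta_1$, and $x_{k+1}=x_k$ if not.
>
> **Step 4:** Choose $\sigma_{k+1}$ in $(0,\sigma_k]$ if $\rho_k\ge\eta_2$ (a *very successful* iteration), in $[\sigma_k,\gamma_1\sigma_k)$ if $\eta_1\le\rho_k<\eta_2$, and in $[\gamma_1\sigma_k,\gamma_2\sigma_k)$ if $\rho_k<\eta_1$.

The algorithm stops if $g_k=0$. We consider infinite runs, so $g_k\ne0$ and $F_k\neq0$ for all $k$. Then $-g_k$ is a descent direction for $m_k$ at $0$, and Step 1 gives $m_k(p_k)<m_k(0)$. Since $m_k\ge0$, the denominator of $\rho_k$ satisfies

$$0<\|F_k\|^a-a\,m_k(p_k)\le\|F_k\|^a. \tag{2.1}$$

In particular, $\{\|F_k\|\}$ is nonincreasing.

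### 2.1. Shifted linear systems and the assumptions.

For $\lambda\ge0$, let $p_k(\lambda)$ be the solution of least norm of $(J_k^TJ_k+\lambda I)p=-g_k$. Define $\phi_k(p)=2\sigma_k\|F_k+J_kp\|$ for ARQ and $\phi_k(p)=\sigma_k\|p\|$ for ARC. Wherever $\phi_k(p)>0$, differentiation gives

$$(J_k^TJ_k+\phi_k(p)I)p+g_k=\begin{cases}\|F_k+J_kp\|\,\nabla m_k(p)&\text{for ARQ},\\ \nabla m_k(p)&\text{for ARC}.\end{cases} \tag{2.2}$$

Each model is strictly convex and coercive, so it has a unique minimizer $p_k^*\neq0$. With $\lambda_k^*=\phi_k(p_k^*)$ we have

$$p_k^*=p_k(\lambda_k^*). \tag{2.3}$$

If $\lambda_k^*>0$, this follows from (2.2). If $\lambda_k^*=0$, the method is ARQ and $F_k+J_kp_k^*=0$. The solutions of $J_k^TJ_kp=-g_k$ are then those of $F_k+J_kp=0$. On them the model equals $\sigma_k\|p\|^2$, so $p_k^*$ is the shortest.

The first two assumptions are those of [4].

**ASSUMPTION 2.1.** *The point $x^*$ belongs to $\mathcal S$, and there are $\epsilon,L,\alpha>0$ such that $J$ is $L$-Lipschitz on $B_{2\epsilon}(x^*)$ and*

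$$d(x,\mathcal S)\le\alpha\|F(x)\|\quad\text{for all }x\in B_\epsilon(x^*).$$

**ASSUMPTION 2.2.** *There are constants with $0<\sigma_{\min}\le\sigma_k\le\sigma_{\max}$ for all $k$.*

The third describes the accuracy of the step.

**ASSUMPTION 2.3.** *There are constants $\tau,\theta\ge0$ such that, for every $k$, some $\lambda_k\ge0$ satisfies*

$$\frac{\lambda_k^*}{1+\tau}\le\lambda_k\le(1+\tau)\lambda_k^*, \tag{2.4}$$

$$r_k:=(J_k^TJ_k+\lambda_kI)p_k+g_k,\qquad\|r_k\|\le\theta\lambda_k\|F_k\|, \tag{2.5}$$

*and $p_k=p_k(0)$ if $\lambda_k=0$.*

The steps of [4, §4] are $p_k=p_k(\lambda_k)$ with $\lambda_k$ as in (2.4), which is the case $\theta=0$. We verify in §5 that the steps of [4, §5] also satisfy Assumption 2.3.

## 3. Convergence of a sequence by nested balls.

The following result does not depend on the algorithm. We shall apply it with $h=\|F\|$. The choice $h=d(\cdot,\mathcal S)$ gives [4, Theorem 3.1].

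**THEOREM 3.1.** *Let $x^*$ be a limit point of $\{x_k\}$, and let $h:\mathbb R^n\to[0,\infty)$. Suppose there are $C,\psi>0$ such that, whenever $x_k\in B_\psi(x^*)$,*

$$h_k\le C\|x_k-x^*\|,\qquad\|x_{k+1}-x_k\|\le Ch_k,\qquad h_{k+1}\le Ch_k^2 .$$

*Then $x_k\to x^*$ Q-quadratically.*

*Proof.* Reduce $\psi$ so that $C^2\psi\le\frac12$, and let $D_k$ be the closed ball of centre $x_k$ and radius $2Ch_k$. If $x_k\in B_\psi(x^*)$, then $h_{k+1}\le h_k/2$. Hence $\|x_{k+1}-x_k\|+2Ch_{k+1}\le2Ch_k$, that is, $D_{k+1}\subseteq D_k$.

Since $x^*$ is a limit point, some $K$ satisfies $(1+2C^2)\|x_K-x^*\|\le\psi$. By induction,

$$B_\psi(x^*)\supseteq D_K\supseteq D_{K+1}\supseteq\cdots,$$

and each radius from $D_{K+1}$ on is at most half the preceding one. Each of these balls is closed and contains all later iterates, so it contains $x^*$. Therefore $x_k\to x^*$ and, for $k\ge K$,

$$\|x_{k+1}-x^*\|\le2Ch_{k+1}\le2C^2h_k^2\le2C^4\|x_k-x^*\|^2.\qquad\square$$

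## 4. Quadratic convergence of ARQ and ARC.

Under Assumption 2.1, we may reduce $\epsilon$ so that $6\alpha L\epsilon\le1$. Let $\kappa$ bound $\|J\|$ on $B_{2\epsilon}(x^*)$. For $x$, $y$ and $y+s$ in this ball, integrating $J$ along segments gives

$$\|F(x)\|\le\kappa\|x-x^*\|, \tag{4.1}$$

$$\|F(y+s)-F(y)-J(x)s\|\le L(\|y-x\|+\|s\|)\,\|s\|. \tag{4.2}$$

Now let $x,y\in B_\epsilon(x^*)$, and let $s$ be a shortest vector with $y+s\in\mathcal S$. Then $\|s\|\le\|y-x^*\|\le\epsilon$, so (4.2) applies. Together with the error bound, it yields

$$\|s\|\le\alpha\|F(y)\|,\qquad\|F(y)+J(x)s\|\le L(\|y-x\|+\|s\|)\,\|s\|. \tag{4.3}$$

**LEMMA 4.1.** *Under Assumption 2.1, with $\epsilon$ as above,*

$$\|F(y)\|\le2\alpha\|J(x)^TF(y)\|\quad\text{for all }x,y\in B_\epsilon(x^*).$$

*Proof.* By (4.3), $\|F(y)+J(x)s\|\le3L\epsilon\alpha\|F(y)\|\le\frac12\|F(y)\|$. Hence

$$\begin{aligned}\|F(y)\|^2&=F(y)^T\big(F(y)+J(x)s\big)-s^TJ(x)^TF(y)\\&\le\tfrac12\|F(y)\|^2+\alpha\|F(y)\|\,\|J(x)^TF(y)\|.\qquad\square\end{aligned}$$

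From now on, $u_k=O(v_k)$ means that there are $C,\psi>0$, independent of $k$, such that $\|u_k\|\le Cv_k$ whenever $x_k\in B_\psi(x^*)$. This notation does not presuppose that $\{x_k\}$ converges.

### 4.1. Size of the step and of the shift.

**LEMMA 4.2.** *Under Assumptions 2.1–2.3, $p_k=O(\|F_k\|)$ and $\lambda_k=O(\|F_k\|)$.*

*Proof.* Let $x_k\in B_\epsilon(x^*)$ and take $x=y=x_k$ in (4.3), so that $\|s\|\le\alpha\|F_k\|$ and $\|F_k+J_ks\|\le L\|s\|^2$. The inequality $m_k(p_k^*)\le m_k(s)$ gives, for ARQ and ARC respectively,

$$\sigma_k\|p_k^*\|^2\le(L+\sigma_k)\|s\|^2,\qquad\sigma_k\|p_k^*\|^3\le\big(\tfrac32L^2\epsilon+\sigma_k\big)\|s\|^3 .$$

As $\sigma_k\ge\sigma_{\min}$, we obtain $p_k^*=O(\|F_k\|)$. As $\sigma_k\le\sigma_{\max}$ and $\|J_k\|\le\kappa$, it follows that $\lambda_k^*=\phi_k(p_k^*)=O(\|F_k\|)$. By (2.4), $\lambda_k=O(\|F_k\|)$.

If $\lambda_k=0$, then $\lambda_k^*=0$ and $p_k=p_k^*$. Otherwise, (2.3) and (2.5) give

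$$(J_k^TJ_k+\lambda_kI)(p_k-p_k^*)=r_k+(\lambda_k^*-\lambda_k)p_k^* .$$

The inverse of the matrix has norm at most $1/\lambda_k$, and $|\lambda_k^*-\lambda_k|\le\tau\lambda_k$ by (2.4). Thus $\|p_k-p_k^*\|\le\theta\|F_k\|+\tau\|p_k^*\|=O(\|F_k\|)$. $\square$

### 4.2. Acceptance of the step and convergence of the iterates.

**LEMMA 4.3.** *Under Assumptions 2.1–2.3, $F(x_k+p_k)=O(\|F_k\|^2)$, and iteration $k$ is very successful whenever $x_k$ is close enough to $x^*$.*

*Proof.* For $x_k$ close enough to $x^*$, Lemma 4.2 and (4.1) place both $x_k$ and $x_k+p_k$ in $B_\epsilon(x^*)$. By (4.2), $F(x_k+p_k)=F_k+J_kp_k+e_k$ with $\|e_k\|\le L\|p_k\|^2$. Multiplying by $J_k^T$ and using (2.5) and Lemma 4.2, we get

$$J_k^TF(x_k+p_k)=r_k-\lambda_kp_k+J_k^Te_k=O(\|F_k\|^2).$$

Lemma 4.1, with $x=x_k$ and $y=x_k+p_k$, proves the first claim.

By this claim and (4.1), the numerator of $\rho_k$ is positive for $x_k$ close enough to $x^*$. Then (2.1) gives

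$$\rho_k\ge1-\left(\frac{\|F(x_k+p_k)\|}{\|F_k\|}\right)^{a}=1-O(\|F_k\|^a),$$

which is at least $\eta_2$ for $x_k$ close enough to $x^*$. $\square$

We can now state the main result. With $\theta=0$, it is [4, Corollaries 4.6 and 4.7].

**COROLLARY 4.4.** *Let $\{x_k\}$ be generated by ARQ or ARC under Assumptions 2.2 and 2.3. If $\{x_k\}$ has a limit point $x^*$ satisfying Assumption 2.1, then $x_k\to x^*$ Q-quadratically.*

*Proof.* By Lemma 4.3, $x_{k+1}=x_k+p_k$ whenever $x_k$ is close enough to $x^*$. The three hypotheses of Theorem 3.1, for $h=\|F\|$, are then (4.1), Lemma 4.2 and Lemma 4.3. $\square$

## 5. Steps computed in a subspace.

For large problems, the model is minimized over growing Golub-Kahan subspaces until its gradient is small, and the shift is $\lambda_k=\phi_k(p_k)$. Such steps need no further analysis.

**COROLLARY 5.1.** *Let $\{x_k\}$ be generated by ARQ or ARC under Assumption 2.2, and let $x^*$ be a limit point satisfying Assumption 2.1. Suppose there are constants $\tau,\omega\ge0$ such that, for all $k$, the shift $\lambda_k=\phi_k(p_k)$ satisfies (2.4) and*

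$$\|\nabla m_k(p_k)\|\le\begin{cases}\omega\|F_k\|&\text{for ARQ},\\ \omega\|p_k\|\,\|F_k\|&\text{for ARC}.\end{cases} \tag{5.1}$$

*Then $x_k\to x^*$ Q-quadratically.*

*Proof.* We have $\lambda_k>0$. For ARC this holds because $p_k\ne0$. For ARQ, since $J_k\ne0$, the gradient in (5.1) exists only if $F_k+J_kp_k\ne0$. By (2.2) and (5.1), both methods satisfy $\|r_k\|\le\omega\lambda_k\|F_k\|/\sigma_k$. So Assumption 2.3 holds with $\theta=\omega/\sigma_{\min}$, and Corollary 4.4 applies. $\square$

Corollaries 5.3 and 5.4 of [4] also assume (2.4). They bound $\|\nabla m_k(p_k)\|$ by a constant times $\|F_k\|^{3/2}$ for ARQ, and by a constant times $\min(1,\|p_k\|)\|F_k\|^{3/2}$ for ARC. Since $\|F_k\|\le\|F_0\|$, these bounds imply (5.1), so both results are contained in Corollary 5.1.

One may also let the inner solver of ARQ stop with $F_k+J_kp_k=0$, where the model has no gradient. The Golub-Kahan subspaces lie in the range of $J_k^T$, so in that case $p_k=p_k(0)$, $\lambda_k=0$ and $r_k=0$. Given (2.4), Assumption 2.3 still holds.

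## 6. Conclusion.

Under the hypotheses of [4], the quadratic convergence of ARQ and ARC follows from three short lemmas and a nested-ball argument. The regularization keeps the step and the shift of order $\|F_k\|$. The normal equations then make $J_k^TF(x_k+p_k)$ of order $\|F_k\|^2$, and the error bound transfers this estimate to the residual itself. Because the models are nonnegative, such a step is accepted. The same argument lowers the exponent of $\|F_k\|$ in the subspace tolerances from $3/2$ to $1$.
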